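# A Short Convergence Proof for the Relaxed Cutting Plane Approach to the General Capacity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Fang and Lin showed that their relaxed cutting plane algorithm for the general capacity problem on an interval stops after finitely many iterations. Their theorem assumes analytic data, three technical conditions on the iterates and a lower bound on a determinant. It also takes the subproblem tolerances to decrease to zero and each iteration to be completed. We give a short, self-contained proof under the same assumptions. Interpolating the new constraint on the support of the current solution shows that every sufficiently late cut raises the objective value by a fixed amount. An example shows that neither assumption on the run of the algorithm can be omitted.

**Keywords:** capacity problem, infinite linear programming, cutting plane method, finite termination

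## 1. Introduction

Let $X=Y=[a,b]$, and let $f$, $g$ and $\phi$ be continuous real functions on $Y$, $X$ and $X\times Y$, respectively. Write $M^+(S)$ for the set of finite nonnegative Borel measures on $S$. The general capacity problem and its dual are the linear programs

$$
\begin{aligned}
(GCAP)\qquad &\text{Minimize } \int_Y f\,\mathrm d\mu\\
&\text{subject to } \int_Y\phi(x,y)\,\mathrm d\mu(y)\geqslant g(x)\quad\forall x\in X,\qquad \mu\in M^+(Y),\\[6pt]
(DGCAP)\qquad &\text{Maximize } \int_X g\,\mathrm d\nu\\
&\text{subject to } \int_X\phi(x,y)\,\mathrm d\nu(x)\leqslant f(y)\quad\forall y\in Y,\qquad \nu\in M^+(X).
\end{aligned}
$$

These programs come from potential theory; see Anderson and Nash [1]. Lai and Wu [4] solved them by a cutting plane method that adds a most violated constraint in each iteration. Wu, Fang and Lin [6], building on their work on semi-infinite programming [5], relaxed this method in three ways. Any constraint violated by more than a fixed $\delta$ may be added, the subproblems are solved inexactly, and constraints with zero multiplier are dropped. Zhang, Wu and López [7] later used the same dropping rule for convex semi-infinite programs in finitely many variables.

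The main result of [6], theorem 3.4 there, is that the relaxed algorithm stops after finitely many iterations under the assumptions recalled in sections 2 and 3. The difficulty is that a dropped constraint may be violated again. The proof in [6], which is the only one we know, extracts weak\* convergent subsequences and separates the atoms of an iterate into large and small ones. It matches the large atoms with atoms of the preceding iterate, and then compares two perturbed linear systems to show that the matched weights are close. It also relies on two localization lemmas whose proofs are omitted.

Our proof needs no subsequences, no matching of atoms and no perturbation of matrices. From the new constraint we subtract a combination of the retained constraints that agrees with it on the support of the current solution. The remainder obeys a pointwise bound, and one integration of that bound shows that the objective value rises by a fixed amount. The objective values are bounded, so the algorithm stops.

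Several ingredients are known. Expressing a new constraint through the old ones is the pivot step of the simplex method. Bounding the gain from below in terms of the violation is the classical way to analyze the Remez exchange algorithm [2]. Identity (3.5) below is theorem 3.1 of [6]. Our lemma 3.1, which we prove in full, is a quantitative form of lemmas 3.2 and 3.3 of [6], and these go back to [4]. Similar estimates for a dual solution near and away from the support are used by Flinth, de Gournay and Weiss [3]. Our contribution is to combine these ingredients into a single inequality that replaces the limiting argument of [6].

Section 2 recalls the algorithm and section 3 contains the proof. Section 4 gives an example, which the proof does not use, and section 5 concludes.

## 2. The algorithm

For a finite set $T\subset X$, let $(SIP_T)$ be the problem $(GCAP)$ with the constraints imposed only for $x\in T$. Iteration $k$ produces finitely supported measures $\mu^k\in M^+(Y)$ and $\nu^k\in M^+(X)$. We denote their supports by $Y_k$ and $B_k$, respectively, and put $m_k=|Y_k|$. The primal and dual residuals are

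$$
\phi_k(x)=\int_Y\phi(x,y)\,\mathrm d\mu^k(y)-g(x),\qquad
\psi_k(y)=\int_X\phi(x,y)\,\mathrm d\nu^k(x)-f(y).
$$

The function $\psi_k$ is called $\bar\phi_k$ in [6]. The algorithm of [6] is as follows.

**Step 0.** Fix $\delta>0$, $\Delta_1>0$ and $0<\varepsilon<1$.

**Step 1.** Put $k=1$ and let $T_1$ consist of one point of $X$.

**Step 2.** Compute a finitely supported $\mu^k$ feasible for $(SIP_{T_k})$, and $\nu^k\in M^+(T_k)$, such that

$$\psi_k(y)\leqslant\Delta_k\quad\forall y\in Y,\tag{2.1}$$

$$0\leqslant\int f\,\mathrm d\mu^k-\int g\,\mathrm d\nu^k<\Delta_k,\qquad
\int\max(0,\psi_{k-1})\,\mathrm d\mu^k<\Delta_{k-1}\quad(\text{if }k\geqslant2).\tag{2.2}$$

**Step 3.** Look for $z_k\in X$ with $\phi_k(z_k)<-\delta$.

- (a) If there is none and $\Delta_k<\delta$, stop and return $\mu^k$.
- (b) If there is one, and either $k=1$ or $\int g\,\mathrm d\nu^k\geqslant\int g\,\mathrm d\nu^{k-1}$, put $T_{k+1}=B_k\cup\{z_k\}$ and go to step 4.
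- (c) In all other cases, replace $\Delta_k$ by $(1-\varepsilon)\Delta_k$ and return to step 2.

**Step 4.** Increase $k$ by one and return to step 2.

Step 2 of [6] has one more requirement, numbered (2.6) there. It holds automatically because the primal iterates are feasible for their subproblems.

An *iteration* consists of all the work done for one value of $k$, and $\mu^k,\nu^k,\Delta_k$ denote the last values in that iteration. We keep two conventions of [6].

**(C1)** The tolerances $\Delta_k$ are nonincreasing, and they tend to $0$ if $k\to\infty$.

**(C2)** Each iteration is completed, that is, step 3(c) occurs finitely often for each $k$.

The first is stated in [6] just after technical condition 1. The second is implicit at the start of the convergence proof there, where a run that does not stop is taken to produce an infinite sequence of iterates. Section 4 shows that the theorem is false if either is omitted.

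## 3. Analysis of algorithm

As in [6], the functions $f,g,\phi$ are analytic, and $|f|$, $|g|$, $|\phi|$ and $|\partial\phi/\partial y|$ are bounded by a constant $M$. The following conditions are imposed for $k\geqslant\overline N$. The positive constants $M,\varepsilon^*,\bar\delta$ and the positive integer $q$ do not depend on $k$.

**Technical condition 1.** The function $\psi_k$ has finitely many local extrema on $[a,b]$, endpoints included. At each local maximum $p$:

- (i) there is an integer $i$ with $1\leqslant i\leqslant q$ such that $\psi_k^{(j)}(p)=0$ for $1\leqslant j<i$, and $|\psi_k^{(i)}(y)|\geqslant\varepsilon^*$ for all $y\in Y$ with $|y-p|<\varepsilon^*$;
- (ii) either $\psi_k(p)\geqslant0$ or $\psi_k(p)\leqslant-\varepsilon^*$.

**Technical condition 2.**

- (i) $\|\mu^k\|\leqslant M$.
- (ii) $\nu^k(x)\geqslant\varepsilon^*$ for every $x\in B_k$.
- (iii) The measures $\mu^k$ and $\nu^k$ are optimal for the finite linear programs obtained from $(GCAP)$ and $(DGCAP)$ by replacing $X$ with $B_k$ and $Y$ with $Y_k$.

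**Technical condition 3.**

- (i) On each side of a local maximum $p$ with $0<\psi_k(p)<\bar\delta$, the function $\psi_k$ falls strictly until it reaches a zero or an endpoint of $[a,b]$. The two points reached are the *limiting points* of $p$.
- (ii) Exactly one limiting point of each such $p$ belongs to $Y_k$.
- (iii) Every zero of $\psi_k$ is a limiting point or belongs to $Y_k$.

These are the technical conditions of [6], with $M=M^*$ and $q=\lfloor M^*\rfloor$, except that we have left out the clauses we do not need. One of those is the lower bound on the multiplier $\nu^{k+1}(z_k)$ of the new constraint. The conditions as stated here remain true when $M$ is increased or $\varepsilon^*$ is decreased, so we assume $\varepsilon^*\leqslant1\leqslant M$.

By technical condition 2(iii), duality and complementary slackness for finite linear programs give

$$
\phi_k=0\ \text{ on }B_k,\qquad \psi_k=0\ \text{ on }Y_k,\qquad V_k:=\int f\,\mathrm d\mu^k=\int g\,\mathrm d\nu^k.\tag{3.1}
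$$

We first show that $Y_k$ has bounded size and that $\psi_k$ can be close to zero only near $Y_k$.

**Lemma 3.1.** *Let $0<r<\varepsilon^*$ and $c=\varepsilon^*r^q/q!$. Suppose that technical conditions 1–3 hold at iteration $k$ and that $\Delta_k<\min\{c,\bar\delta\}$. Then*

- (a) $m_k\leqslant m:=\lfloor 2+2(b-a)/\varepsilon^*\rfloor$;
- (b) *every $y\in Y$ with $\psi_k(y)>\Delta_k-c$ lies within distance $2r$ of a point of $Y_k$.*

*Proof.* Since $\psi_k$ has finitely many local extrema, $Y$ is covered by the maximal intervals on which $\psi_k$ is strictly monotone. Call them *slopes*. The top of each slope is a local maximum $p$. By Taylor's formula and technical condition 1(i),

$$
\psi_k(p)-\psi_k(y)\geqslant\varepsilon^*\,\frac{|y-p|^i}{i!}\qquad\text{for }|y-p|<\varepsilon^*.\tag{3.2}
$$

Indeed, Taylor's formula gives this bound for the absolute value of the difference. The difference therefore keeps its sign on each side of $p$, and it is nonnegative near $p$.

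(a) By (3.2), two local maxima less than $\varepsilon^*$ apart would each be higher than the other. Hence there are at most $1+(b-a)/\varepsilon^*$ local maxima, and at most $m$ slopes. Each slope contains at most one zero, and $\psi_k$ vanishes on $Y_k$.

(b) Let $p$ be the top of a slope containing $y$. Then $\psi_k(p)>-c>-\varepsilon^*$, so technical condition 1(ii) and (2.1) give $0\leqslant\psi_k(p)\leqslant\Delta_k<\bar\delta$.

Some $w\in Y_k$ lies on a slope with top $p$. If $\psi_k(p)>0$, this is technical condition 3(i) and (ii). If $\psi_k(p)=0$, we can take $w=p$ by 3(iii), because a zero reached by a strict descent is not a local maximum.

By (3.2) and monotonicity, $\psi_k\leqslant\Delta_k-c$ at every point of a slope with top $p$ whose distance from $p$ is at least $r$. Both $\psi_k(y)$ and $\psi_k(w)=0$ exceed $\Delta_k-c$. Hence $y$ and $w$ are both within distance $r$ of $p$. □

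The last assertion of the next theorem is theorem 3.4 of [6].

**Theorem 3.2.** *Let $\delta>0$ and $d>0$. Suppose that, for $k\geqslant\overline N$, technical conditions 1–3 hold and the matrix $H_k=(\phi(x,y))_{x\in B_k,\,y\in Y_k}$ has an $m_k\times m_k$ submatrix $D_k$ with $|\det D_k|\geqslant d$. Then there are $\gamma>0$ and $\bar\Delta>0$, independent of $k$, such that consecutive iterates satisfy*

$$V_{k+1}>V_k+\gamma\qquad\text{whenever } k\geqslant\overline N\text{ and }\Delta_k<\bar\Delta.\tag{3.3}$$

*In particular, under conventions (C1) and (C2), the algorithm stops after finitely many iterations.*

*Proof.* Put $\Lambda=m!\,M^m/d$ and $L=M(1+m\Lambda)$. Choose $0<r<\varepsilon^*$ with $2Lr\leqslant\delta/(2M)$, let $c$ be as in lemma 3.1, and set

$$\gamma=\frac{c\,\delta}{4L},\qquad\bar\Delta=\min\Big\{c,\ \bar\delta,\ \frac{\gamma}{M}\Big\}.$$

Fix $k$ as in (3.3). Since $D_k$ is invertible, there are numbers $\lambda_x$ for $x\in B_k$, equal to zero outside the rows of $D_k$, such that

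$$h(y)=\phi(z_k,y)-\sum_{x\in B_k}\lambda_x\,\phi(x,y)$$

vanishes on $Y_k$. (If $Y_k$ is empty, take all $\lambda_x=0$.) Cramer's rule gives $|\lambda_x|\leqslant\Lambda$, so $|h|\leqslant L$ and $|h'|\leqslant L$. It follows that, for all $x\in B_k$ and $y\in Y$,

$$
\lambda_x\leqslant\frac Lc\,\nu^k(x),\qquad
h(y)\leqslant\frac{\delta}{2M}+\frac Lc\big(\Delta_k-\psi_k(y)\big).\tag{3.4}
$$

The first inequality holds because $\Lambda\leqslant L$ and $\nu^k(x)\geqslant\varepsilon^*>c$. In the second, both terms on the right are nonnegative by (2.1). If $\Delta_k-\psi_k(y)\geqslant c$, it follows from $h\leqslant L$. Otherwise lemma 3.1(b) puts $y$ within $2r$ of a zero of $h$, so $h(y)\leqslant2Lr\leqslant\delta/(2M)$.

Next, by the definitions of the residuals,

$$\int\phi_{k+1}\,\mathrm d\nu^k-\int\psi_k\,\mathrm d\mu^{k+1}=V_{k+1}-V_k,\tag{3.5}$$

since the two double integrals of $\phi$ cancel. Also, $\phi_{k+1}\geqslant0$ on $B_k\cup\{z_k\}$, because $\mu^{k+1}$ is feasible for $(SIP_{T_{k+1}})$.

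Now integrate the definition of $h$ against $\mu^{k+1}-\mu^k$, recalling that $h=0$ on $Y_k$ and $\phi_k=0$ on $B_k$. Then apply (3.4), (3.5) and $\|\mu^{k+1}\|\leqslant M$:

$$
\begin{aligned}
\delta<\phi_{k+1}(z_k)-\phi_k(z_k)
&=\sum_{x\in B_k}\lambda_x\,\phi_{k+1}(x)+\int h\,\mathrm d\mu^{k+1}\\
&\leqslant\frac\delta2+\frac Lc\left(\int\phi_{k+1}\,\mathrm d\nu^k+\int(\Delta_k-\psi_k)\,\mathrm d\mu^{k+1}\right)\\
&\leqslant\frac\delta2+\frac Lc\,\big(V_{k+1}-V_k+M\Delta_k\big).
\end{aligned}
$$

Thus $V_{k+1}-V_k>2\gamma-M\Delta_k>\gamma$, which is (3.3).

If the algorithm did not stop, then by (C1) and (C2) inequality (3.3) would hold for all large $k$. This is impossible, since $|V_k|\leqslant M\|\mu^k\|\leqslant M^2$. □

The proof also counts iterations. If iteration $k_0\geqslant\overline N$ is completed with $\Delta_{k_0}<\bar\Delta$, then at most $2M^2/\gamma$ iterations follow it. For small $\delta$ we may take $r=\delta/(4LM)$. The bound is then $O(\delta^{-q-1})$, provided that the constants in the hypotheses do not depend on $\delta$.

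Note also that the proof uses neither (2.2) nor the comparison of objective values in step 3(b). If that comparison is deleted from the algorithm, step 3(c) can occur only while $\Delta_k\geqslant\delta$, and (C2) holds automatically.

## 4. An example

We show that (C1) and (C2) do not follow from the steps of the algorithm and the other hypotheses. Let $X=Y=[-1,4]$, $f=g=1$ and $0<\tau\leqslant1/10$, and define

$$
\alpha(x)=\tau\Big(2\sin\frac{\pi x}2-\cos\frac{\pi x}2\Big),\qquad
\phi(x,y)=1-\big(y-\alpha(x)\big)\big(y-\alpha(x+1)\big).
$$

The function $\alpha$ has period 4 and takes the values $-\tau,2\tau,\tau,-2\tau$ at $0,1,2,3$. Write $e_t$ for the unit mass at $t$. The measure $2e_0$ is feasible for $(GCAP)$, because $\phi(x,0)>1/2$. Take

$$\delta=\Delta_1=\varepsilon^*=\bar\delta=3\tau^2,\qquad M=20,\qquad q=2,\qquad d=1,\qquad T_1=\{0\}.$$

*Without (C1) the algorithm can cycle.* Keep $\Delta_k=3\tau^2$, and reduce integer points of $X$ modulo 4. At iteration $k$, put $j=k-1$ and choose

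$$\mu^k=e_{\alpha(j)},\qquad\nu^k=e_j,\qquad z_k=j+1.$$

Since $\phi(j-1,\alpha(j))=\phi(j,\alpha(j))=1$, the measure $\mu^k$ is feasible for $(SIP_{T_k})$, both objective values equal 1, and $H_k=(1)$. The dual residual is

$$\psi_k(y)=-\big(y-\alpha(j)\big)\big(y-\alpha(j+1)\big).$$

This parabola has a positive maximum of at most $9\tau^2/4$. One of its zeros forms $Y_k$ and the other forms $Y_{k+1}$. So (2.1), (2.2) and technical conditions 1–3 hold. Finally, $\phi_k(z_k)$ equals $-6\tau^2$ or $-4\tau^2$, which is less than $-\delta$. Step 3(b) therefore always applies, and the run has period 4.

*Without (C2) the algorithm can stall.* Keep the first iteration above, so that $V_1=1$ and $T_2=\{0,1\}$. With $\theta=(1+\tau^2/4)^{-1}$, choose

$$\mu^2=\theta\,e_{3\tau/2},\qquad\nu^2=\theta\,e_1.$$

Then $\phi_2(0)>0$, $\phi_2(1)=0$ and $\psi_2(y)=-\theta(y-3\tau/2)^2$, and both objective values equal $\theta$. Moreover $\int\max(0,\psi_1)\,\mathrm d\mu^2=5\theta\tau^2/4<\Delta_1$. This pair is thus admissible in step 2 for every $\Delta_2>0$. It satisfies technical conditions 1–3, and $H_2=(1+\tau^2/4)$. However, $\theta<V_1$ and $\phi_2(3)<-35\tau^2/4<-\delta$, so step 3(c) can repeat forever.

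Both runs also satisfy the clauses of the technical conditions of [6] that were left out in section 3.

## 5. Conclusion

We have proved the finite termination theorem of Wu, Fang and Lin under its original assumptions, using only finite linear programming duality, Taylor's formula and Cramer's rule. Under those assumptions, once the tolerance is below an explicit threshold, each cut raises the objective value by an explicit amount. This bounds the number of remaining iterations, and it requires no lower bound on the multiplier of the new constraint.

## References

[1] E.J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces* (Wiley, Chichester, 1987).

[2] E.W. Cheney, *Introduction to Approximation Theory* (McGraw-Hill, New York, 1966).

[3] A. Flinth, F. de Gournay and P. Weiss, On the linear convergence rates of exchange and continuous methods for total variation minimization, arXiv:1906.09919 (2019).

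[4] H.-C. Lai and S.-Y. Wu, Extremal points and optimal solutions for general capacity problems, Mathematical Programming 54 (1992) 87–113.

[5] S.-Y. Wu, S.-C. Fang and C.-J. Lin, Relaxed cutting plane method for solving linear semi-infinite programming problems, Journal of Optimization Theory and Applications 99 (1998) 759–779.

[6] S.-Y. Wu, S.-C. Fang and C.-J. Lin, Solving general capacity problem by relaxed cutting plane approach, Annals of Operations Research 103 (2001) 193–211.

[7] L. Zhang, S.-Y. Wu and M.A. López, A new exchange method for convex semi-infinite programming, SIAM Journal on Optimization 20 (2010) 2959–2977.
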